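# A Short Proof that Predictive Coding and Backpropagation Share Their Width and Depth Scalings

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network with local updates, made after its activities have relaxed to a minimum of an energy. Innocenti, Achour and Bogacz (2026) found that linear PC networks have the same stable, feature-learning parameterisations in width and depth as networks trained with backpropagation (BP). Their derivation estimates the terms of the PC dynamics one at a time and imports kernel estimates from mean-field theory. We give a shorter proof that is also rigorous. An exact identity determines the output scaling before any PC-specific term is estimated. After that, a single bound shows that each layer contributes to the dynamics in proportion to its learning rate, which determines the learning-rate and depth exponents. The same argument covers PC and BP, with or without skip connections.

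## 1 Introduction

Must a network be scaled differently when it learns with a local rule? For backpropagation (BP), the scalings that keep training stable and non-trivial are known at large width (Yang & Hu, 2021; Bordelon & Pehlevan, 2022) and large depth (Bordelon et al., 2023; Yang et al., 2023b). Predictive coding (PC) is a local alternative to BP (Rao & Ballard, 1999; Whittington & Bogacz, 2017). It descends a different objective, so it might need different scalings.

Innocenti, Achour and Bogacz (2026), henceforth IAB, showed that for linear networks it does not. Their derivation, which they describe as having physics-level rigour, writes the PC objective as the loss divided by a weight-dependent factor $s$. It finds the order of each entry of $\partial s/\partial W$, expands the velocities of predictions and features in kernels, and compares competing powers of the width. A second calculation handles depth. At the end, all the PC-specific terms turn out to be negligible. This suggests a question:

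***Can the output scaling be found first, so that these terms never have to be compared?***

We show that it can. In a linear network with scalar output, PC and BP move the features of the first layer along the same vector. The ratio of the resulting change in prediction to the change in features is therefore the same for both algorithms, and this ratio determines the output scaling. Crude operator-norm bounds then suffice for the rest.

Section 2 fixes the setting. Sections 3 and 4 state the width and depth theorems and explain the argument, and Section 5 discusses its scope. Related work and the complete proofs are in Appendix A.

### 1.1 Summary of contributions

- We prove the width theorem of IAB (Theorem 1) without differentiating $s$, using kernel limits, or distinguishing cases for the output exponent.
- We obtain their depth theorem (Theorem 2) from the same estimate. The proof allows any depth $L=O(N)$ at width $N$. The theorem is false when $L/N\to\infty$.
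- The convergence of the PC gradients to BP's during training follows at rate $L/N$ (Corollaries 1 and 2).

## 2 Background

### 2.1 Predictive coding networks

Fix data $(x_\mu,y_\mu)\in\mathbb R^D\times\mathbb R$ for $\mu=1,\dots,P$. A linear network computes $f_\mu=T_L\cdots T_1x_\mu$, where the layer maps $T_\ell$ include all scale factors. BP descends the loss

$$\mathcal L=\frac1{2P}\sum_\mu (y_\mu-f_\mu)^2. \tag{1}$$

A predictive coding network (PCN) has the energy

$$\mathcal F=\frac1{2P}\sum_\mu\sum_{\ell=1}^L\big\|z_\mu^{(\ell)}-T_\ell z_\mu^{(\ell-1)}\big\|^2,\qquad z^{(0)}_\mu=x_\mu,\quad z^{(L)}_\mu=y_\mu. \tag{2}$$

With converged activities, PC descends the *equilibrated energy* $\mathcal F^*=\min_z\mathcal F$, where the minimum is over the hidden activities.

We assume that there is something to learn:

$$r_*:=\frac1{P\sqrt D}\sum_\mu y_\mu x_\mu\neq0. \tag{3}$$

Otherwise the zero predictor is already optimal, and the theorems fail for BP as well (§A.6).

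### 2.2 General parameterisation

The multi-layer perceptron (MLP) of IAB has width $N$, depth $L\ge2$ and forward pass

$$h^{(1)}_\mu=\frac{W^{(1)}x_\mu}{N^{a_1}\sqrt D},\qquad h_\mu^{(\ell)}=\frac{W^{(\ell)}h_\mu^{(\ell-1)}}{N^{a_\ell}}\quad(2\le\ell\le L),\qquad f_\mu=\frac{h_\mu^{(L)}}{\gamma}. \tag{4}$$

Here $h^{(\ell)}_\mu\in\mathbb R^N$ for $\ell<L$, the last layer is scalar, and $\gamma=\gamma_0N^d$. The weights $\theta$ start from independent entries $W^{(\ell)}_{ij}\sim\mathcal N(0,N^{-b_\ell})$ and follow

$$\dot\theta=-\eta\nabla_\theta\mathcal E,\qquad \eta=\eta_0\gamma^2N^{-c}, \tag{5}$$

with $\mathcal E=\mathcal L$ for BP and $\mathcal E=\mathcal F^*$ for PC. The constants $\gamma_0,\eta_0>0$ are fixed.

### 2.3 Width-aware parameterisations for BP

> **Desiderata at large width.**
>
> 1. At initialisation, $h^{(\ell)}=\Theta(1)$ for all $\ell\le L$.
> 2. The predictions move at speed $df/dt=\Theta(1)$.
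> 3. The features move at speed $dh^{(\ell)}/dt=\Theta(1)$ for all $\ell<L$.

Sizes are root mean squares over neurons and samples, and orders hold in probability (§A.1).

By the chain rule, each velocity is a sum of *contributions*, one from each weight matrix on which it depends. As in IAB's derivation, Desiderata 2 and 3 apply to each contribution as well as to the sum. This convention is needed for either algorithm, since the sums cannot detect a frozen middle layer (§A.6).

The known solution for BP is the one-parameter family

$$\begin{aligned}
2a_1+b_1&=0, & 2a_\ell+b_\ell&=1\quad(\ell\ge2),\\
2a_1+c&=0, & 2a_\ell+c&=1\quad(\ell\ge2),\\
d&=1/2.
\end{aligned} \tag{6}$$

We do not assume this result. The proof below recovers it.

## 3 Width-aware Parameterisations for PC

> **Theorem 1** (Width scalings; IAB, Theorem 1). Fix $L$ and let $N\to\infty$. For linear MLPs trained with PC, and likewise with BP, the following are equivalent:
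>
> (i) Desiderata 1–3 hold at $t=0$;
>
> (ii) they hold throughout an interval $[0,t_0]$, with $t_0>0$ independent of $N$;
>
> (iii) the exponents satisfy Eq. 6.
>
> In that case, on every fixed interval $[0,T]$, each contribution is $O(1)$ and the velocities $df/dt$ and $dh^{(\ell)}/dt$, $\ell<L$, are $\Theta(1)$.

The proof is in §A.3. Desideratum 1 concerns only the forward pass and gives the first line of Eq. 6. It also makes the norm of the backward vector $g_1=\nabla_{h^{(1)}}h^{(L)}$ tend to one. Under both algorithms, $dh^{(1)}_\mu/dt$ is a multiple of $g_1$. Hence, exactly,

$$\frac{\text{size of the contribution of }W^{(1)}\text{ to }df/dt}{\text{size of }dh^{(1)}/dt}=\frac{N^{1/2-d}}{\gamma_0}\,\|g_1\|. \tag{7}$$

The learning rate, the prediction errors and everything specific to PC have cancelled. Desiderata 2 and 3 make the left side $\Theta(1)$, so $d=1/2$. Once this is known, each contribution has the order of its layer's effective learning rate, which gives the second line of Eq. 6.

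### 3.1 PC convergence to BP as $N\to\infty$

> **Corollary 1.** Assume Eq. 6. Along the flow of either algorithm, uniformly on any fixed interval $[0,T]$,
> $$0\le\mathcal L-\mathcal F^*=O(1/N),\qquad \frac{\|\nabla_\theta\mathcal F^*-\nabla_\theta\mathcal L\|}{\|\nabla_\theta\mathcal L\|}=O(1/N).$$

> ***Takeaway 1:** The output scaling is determined by the direction in which the first layer's features move, and PC shares this direction with BP.*

## 4 Depth-aware Parameterisations for PC

For a residual network, replace the layers $2\le\ell\le L-1$ of Eq. 4 by the blocks

$$h_\mu^{(\ell)}=\big(I+L^{-\alpha}N^{-a_\ell}W^{(\ell)}\big)h_\mu^{(\ell-1)}. \tag{8}$$

> **Desiderata at large depth.**
>
> 4. At initialisation, $h^{(\ell)}=\Theta(1)$ for all $\ell\le L$.
> 5. The features move at speed $dh^{(\ell)}/dt=\Theta(1)$ for all $\ell<L$.

Again following IAB's derivation, Desideratum 5 also applies to the joint contribution of the residual blocks to $dh^{(L-1)}/dt$. Otherwise the first layer alone could satisfy it.

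> **Theorem 2** (Depth scaling; IAB, Theorem 2). Take any width exponents satisfying Eq. 6, and let $N,L\to\infty$ with $L=O(N)$. For linear residual networks trained with PC, and likewise with BP, the following are equivalent:
>
> (i) Desiderata 4–5 hold at $t=0$;
>
> (ii) they hold throughout an interval $[0,t_0]$, with $t_0>0$ independent of $N$ and $L$;
>
> (iii) $\alpha=1/2$.
>
> In that case, on every fixed interval $[0,T]$, the velocities $df/dt$ and $dh^{(\ell)}/dt$, $\ell<L$, are $O(1)$. They are $\Theta(1)$ there if $L/N\to0$.

The proof is in §A.4. The forward pass requires $\alpha\ge1/2$. Each block has effective learning rate $\eta_0L^{-2\alpha}$. By the estimate already used for Theorem 1, the blocks jointly contribute $\Theta(L^{1-2\alpha})$, so $\alpha=1/2$.

IAB's statement leaves the joint growth of $N$ and $L$ implicit. The condition $L=O(N)$ includes their regime $N\gg L$ and cannot be relaxed (§A.6).

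### 4.1 PC convergence to BP when $N\gg L$

> **Corollary 2.** For linear residual networks with Eq. 6, $\alpha=1/2$ and $L/N\to0$, the bounds of Corollary 1 hold with $O(L/N)$ in place of $O(1/N)$.

Both corollaries are proved in §A.5.

> ***Takeaway 2:** Depth requires a new estimate of the random initialisation, but no new analysis of learning.*

## 5 Discussion

### 5.1 Summary

We recovered both theorems of IAB by solving the constraints in a different order. The output exponent comes from an identity (Eq. 7). The learning-rate and depth exponents then come from one two-sided bound (Lemma 2). The decrease of the objective extends this bound from initialisation into training (Lemma 3).

### 5.2 Implications

The shared scalings do not depend on PC being close to BP. When $L$ is proportional to $N$, the ratio $s=\mathcal L/\mathcal F^*$ stays away from one at initialisation, yet Theorem 2 still holds.

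### 5.3 Limitations and future directions

**Linear networks.** Like the original theorems, ours concern linear networks with scalar output, exact inference and gradient flow. In nonlinear networks the backward vector depends on the sample, so Eq. 7 would need a substitute.

**Long times.** Lower bounds on individual contributions are proved on $[0,t_0]$. On arbitrary fixed intervals we bound the total velocities from below, provided $L/N\to0$. Whether an individual layer can stall at some later time is left open.

## A Appendix

### A.1 General notation

We write $\|\cdot\|$ for the Euclidean or operator norm. On matrices with $P$ columns, it agrees with the Frobenius norm $\|\cdot\|_F$ up to a factor $\sqrt P$.

A random size $X$ is $\Theta(1)$ if for every $\epsilon>0$ there is a $C$ such that $\Pr(1/C\le X\le C)\ge1-\epsilon$ for all large $N$. If $X$ depends on a layer or a time, the event covers all of them at once. For $O(1)$ we keep only the upper bound. "With high probability" means with probability tending to one.

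The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the data, $\gamma_0$, the horizon $T$ and the constant $K$ of Lemma 2.

**Normalised variables.** Let $U_0$ have columns $x_\mu/\sqrt D$, and let $U_\ell$ have columns $h_\mu^{(\ell)}/\sqrt N$. Then $U_\ell=A_\ell U_{\ell-1}$, where

$$A_1=N^{-a_1-1/2}W^{(1)},\qquad A_\ell=N^{-a_\ell}W^{(\ell)}\quad(\ell\ge2).$$

For a residual block, $A_\ell$ is instead the matrix in Eq. 8. Write $A_{j:k}=A_j\cdots A_k$, with empty products equal to the identity. Regard $f$, $y$ and $\Delta=y-f$ as row vectors of length $P$, and set

$$\kappa=\frac{N^{1/2-d}}{\gamma_0},\qquad g_\ell=A_{L:\ell+1}^\top,\qquad r=\frac1PU_0\Delta^\top.$$

Thus $g_L=1$ and $f=\kappa g_\ell^\top U_\ell$ for $1\le\ell\le L$. Also $r=r_*-U_0f^\top/P$.

If $\sigma_\ell$ is the factor multiplying $W^{(\ell)}$ in $A_\ell$, then Eq. 5 becomes

$$\dot A_\ell=-\frac{\lambda_\ell}{\kappa^2}\nabla_{A_\ell}\mathcal E,\qquad \lambda_\ell:=\eta\kappa^2\sigma_\ell^2=\eta_0N^{1-c}\sigma_\ell^2. \tag{9}$$

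These *effective learning rates* are $\lambda_1=\eta_0N^{-c-2a_1}$ and $\lambda_\ell=\eta_0N^{1-c-2a_\ell}$ for $\ell\ge2$. A residual block has an extra factor $L^{-2\alpha}$.

**Cited facts.** Besides textbook probability inequalities, we use two facts from Vershynin (2012, Corollary 5.35 and Lemmas 5.2–5.3).

- **(F1)** A matrix with at most $N$ rows, at most $N$ columns and independent $\mathcal N(0,1/N)$ entries has norm at most $3$ with probability at least $1-2e^{-N/2}$.
- **(F2)** There is a set of at most $5^N$ unit vectors $v\in\mathbb R^N$ such that $\|A\|\le2\max_v\|Av\|$ for every $N\times N$ matrix $A$.

### A.2 Related work

**Equilibria of linear PCNs.** The theorems and the convergence statements are due to IAB. Lemma 1 is also known, and we reprove it for completeness. The formula $\mathcal F^*=\mathcal L/s$ is from Innocenti et al. (2024), and its residual version is from Innocenti et al. (2025). Ishikawa et al. (2025) computed the equilibrium errors and activities, and deduced convergence to BP at wide random weights. Oliviers et al. (2026) write the PC update as an outer product. The errors serve as coordinates in Goemaere et al. (2025).

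**Elementary scaling arguments for BP.** The closest method is the feature speed formula of Chizat and Netrapalli (2024). They pair feature velocities with the backward pass, and fix its scale by comparing feature speed with loss decay. Eqs. 13 and 14 adapt these ideas to PC, whose objective is not a function of the network output alone. Measuring weights and updates in operator norm follows Yang et al. (2023a).

**Random products and limiting dynamics.** Our moment-and-net bound for residual products follows Zhang et al. (2019). They, and Marion and Chizat (2024), also study such products under perturbation. Limiting BP dynamics for linear networks are constructed by Chizat et al. (2022) and Zhang and Hayou (2026). We do not use these limits.

### A.3 Derivation of the width scalings

Lemmas 1–3 are deterministic. They apply to both architectures and both algorithms.

#### A.3.1 The weight update

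**Lemma 1.** *We have $\mathcal E=\mathcal L/s$ and*

$$-\nabla_{A_k}\mathcal E=\kappa\,g_kq_k^\top,\qquad q_k=\frac{A_{k-1:1}r+\delta_k}{s}. \tag{10}$$

*For BP, $s=1$ and $\delta_k=0$. For PC,*

$$s=1+\frac{\kappa^2}{N}\sum_{j=1}^{L-1}\|g_j\|^2,\qquad \delta_k=2\kappa\mathcal F^*n_k,\qquad n_k:=\frac1N\sum_{j=1}^{k-1}A_{k-1:j+1}g_j. \tag{11}$$

*Proof.* For BP this is the chain rule. For PC, fix a sample $\mu$. Put $v_0=x_\mu/\sqrt D$ and $v_j=z_\mu^{(j)}/\sqrt N$ for $1\le j<L$. Define the errors

$$e_j=v_j-A_jv_{j-1}\quad(j<L),\qquad e_L=y_\mu-\kappa A_Lv_{L-1}.$$

The sample's energy is $\frac12(e_L^2+N\sum_{j<L}\|e_j\|^2)$. Since $v_k=A_{k:1}v_0+\sum_{j\le k}A_{k:j+1}e_j$, the errors range over the hyperplane

$$e_L+\kappa\sum_{j<L}g_j\cdot e_j=\Delta_\mu.$$

By Cauchy–Schwarz, the least energy on this hyperplane is $\Delta_\mu^2/(2s)$. It is attained only at $e_L=\Delta_\mu/s$ and $e_j=\kappa\Delta_\mu g_j/(Ns)$. There,

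$$v_{k-1}=A_{k-1:1}v_0+(\kappa\Delta_\mu/s)\,n_k.$$

The minimiser is smooth in the weights and the activity gradient vanishes at it, so we may differentiate with the activities held fixed. The negative gradient in $A_k$ is $Ne_kv_{k-1}^\top$ for $k<L$, and $\kappa e_Lv_{L-1}^\top$ for $k=L$. Both equal $(\kappa\Delta_\mu/s)\,g_kv_{k-1}^\top$. Averaging over $\mu$ gives Eq. 10. ∎

For $k\le\ell$, the contribution of layer $k$ to $\dot U_\ell$ is therefore

$$V_{\ell,k}:=A_{\ell:k+1}\dot A_kU_{k-1}=\frac{\lambda_k}{\kappa}\,A_{\ell:k+1}\,g_k\,q_k^\top U_{k-1}. \tag{12}$$

Its contribution to $\dot f$ is $\kappa V_{L,k}$. For $S\subseteq\{1,\dots,\ell\}$, let $V_{\ell,S}=\sum_{k\in S}V_{\ell,k}$.

We need two consequences of Eq. 12. First, $V_{L,1}=g_1^\top V_{1,1}$, and every column of $V_{1,1}=\dot U_1$ is a multiple of $g_1$. This gives Eq. 7:

$$\|\kappa V_{L,1}\|=\kappa\,\|g_1\|\,\|\dot U_1\|. \tag{13}$$

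Second, $g_\ell^\top A_{\ell:k+1}=g_k^\top$ and $U_{k-1}\Delta^\top/P=A_{k-1:1}r$. Hence

$$\frac\kappa P\,g_\ell^\top V_{\ell,S}\Delta^\top=\sum_{k\in S}\lambda_kp_k,\qquad p_k:=\frac{\|g_k\|^2}{s}\Big(\|A_{k-1:1}r\|^2+\frac1P\delta_k^\top U_{k-1}\Delta^\top\Big). \tag{14}$$

#### A.3.2 Contributions have the order of the learning rates

**Lemma 2.** *Let $d=1/2$, $K\ge1$ and $L\le KN$. Suppose that at $t=0$, for all $1\le k\le j\le L$:*

- **(I1)** $\|A_{j:k}\|\le K$;
- **(I2)** $\|g_k\|\ge\frac12$ *and* $\|A_{k-1:1}r_*\|\ge\frac12\|r_*\|$;
- **(I3)** $\|f\|\le KN^{-1/4}$ *and* $\|n_k^\top U_{k-1}\|\le KN^{-1/4}$.

*Then for large $N$, at $t=0$, and for all $\ell$ and $S\subseteq\{1,\dots,\ell\}$,*

$$\|V_{\ell,S}\|\asymp\sum_{k\in S}\lambda_k. \tag{15}$$

*Proof.* Here $\kappa=1/\gamma_0$ is a constant. By (I1) and $L\le KN$, the quantities $g_k$, $U_k$, $\Delta$, $s$, $n_k$ and $q_k$ are all bounded. Eqs. 14 and 12 then give

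$$\sum_{k\in S}\lambda_kp_k\ \lesssim\ \|V_{\ell,S}\|\ \lesssim\ \sum_{k\in S}\lambda_k. \tag{16}$$

By (I3), both $r-r_*$ and $\delta_k^\top U_{k-1}$ tend to zero, uniformly in $k$. So (I2) gives $p_k\gtrsim1$. ∎

#### A.3.3 The bounds persist during training

**Lemma 3.** *Assume the hypotheses of Lemma 2 and $\sum_k\lambda_k\le K$. Fix $T$ and let $N$ be large.*

*(a) On $[0,T]$, all the products $A_{j:k}$ are bounded and Eq. 16 holds. Moreover, $s-1\lesssim L/N$ and $\|\delta_k\|\lesssim L/N$.*

*(b) Eq. 15 holds on $[0,t_0]$, where $t_0>0$ depends only on the data, $\gamma_0$ and $K$.*

*(c) If $\lambda_1\ge1/K$ and $L/N\to0$, then on $[0,T]$ we have $\|r\|\gtrsim1$, $\|g_1\|\gtrsim1$, and $\|V_{\ell,S}\|\asymp1$ whenever $1\in S$.*

*Proof.* (a) By Eq. 9, $-\dot{\mathcal E}=\kappa^2\sum_k\|\dot A_k\|_F^2/\lambda_k$. Cauchy–Schwarz over layers and time gives

$$m:=\sum_k\|A_k(t)-A_k(0)\|\le\gamma_0\sqrt{Kt\,\big(\mathcal E(0)-\mathcal E(t)\big)}.$$

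Since $0\le\mathcal E(t)\le\mathcal E(0)\lesssim1$, the flow exists for all time and $m\lesssim1$ on $[0,T]$.

Expand $A_{j:k}(t)$ in the increments $A_i(t)-A_i(0)$. A term with $n$ increments contains $n+1$ initial products, possibly empty, each of norm at most $K$. The terms with $n$ increments thus have total norm at most $K^{n+1}m^n/n!$. Summing over $n\ge1$,

$$\|A_{j:k}(t)-A_{j:k}(0)\|\le K(e^{Km}-1)\lesssim\sqrt{t\,\big(\mathcal E(0)-\mathcal E(t)\big)}. \tag{17}$$

So the products stay bounded, which is all that Eq. 16 needed. The bounds on $s$ and $\delta_k$ follow from Eq. 11.

(b) Apply Eq. 17 with $T=1$. Each quantity in (I2) and (I3) changes by $O(\sqrt t)$. So the proof that $p_k\gtrsim1$ still applies for $t$ below a small constant.

(c) By (a), $p_k\ge-O(L/N)$ for every $k$. Also $p_1=\|g_1\|^2\|r\|^2/s$, because $\delta_1=0$. By Eq. 16, it suffices to bound $\|r\|$ and $\|g_1\|$ from below.

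For $r$, Eqs. 10 and 12 give $\|\dot r\|\lesssim\|\dot f\|\lesssim\|r\|+L/N$. By Grönwall's inequality,

$$\|r(t)\|+L/N\gtrsim\|r(0)\|\gtrsim1.$$

For $g_1$, note that $\mathcal E=\|y\|^2/(2P)+O(\|f\|+L/N)$. We have $\|f(0)\|=o(1)$ and $\|f(t)\|=\kappa\|g_1^\top U_1\|\lesssim\|g_1(t)\|$. Hence $\mathcal E(0)-\mathcal E(t)\lesssim\|g_1(t)\|+o(1)$. Eq. 17, applied to $A_{L:2}$, now yields

$$\tfrac12\le\|g_1(0)\|\le\|g_1(t)\|+O\Big(\sqrt{\|g_1(t)\|+o(1)}\Big).$$

This forces $\|g_1(t)\|\gtrsim1$. ∎

#### A.3.4 Proof of Theorem 1

**Desideratum 1.** At initialisation $A_\ell=N^{\rho_\ell}G_\ell$, where the $G_\ell$ have independent $\mathcal N(0,1/N)$ entries and

$$2\rho_1=-2a_1-b_1,\qquad 2\rho_\ell=1-2a_\ell-b_\ell\quad(\ell\ge2).$$

Given a vector $v\ne0$ independent of $G_\ell$, the entries of $G_\ell v$ are independent $\mathcal N(0,\|v\|^2/N)$ variables. So $\|G_\ell v\|/\|v\|\to1$ in probability for $\ell<L$, while $\sqrt N\,G_Lv/\|v\|$ is standard normal. Thus $h^{(\ell)}$ has size $\Theta(N^{\rho_1+\dots+\rho_\ell})$. Desideratum 1 holds exactly when every $\rho_\ell=0$, which is the first line of Eq. 6.

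In that case (I1)–(I3) hold with high probability, for a large enough constant $K$:

- (I1) follows from (F1), since $L$ is fixed.
- (I2) follows from the norm preservation just noted, applied to the $G_\ell$ and to their transposes. In particular, $\|g_1\|\to1$.
- (I3) holds because $\|n_k\|\lesssim1/N$ under (I1), and $\|f\|=O(N^{-1/2})$ once $d=1/2$.

We use (I3) only when $d=1/2$.

**(i) ⇒ (iii).** Desideratum 1 gives the first line of Eq. 6 and $\|g_1\|\to1$. Desiderata 2 and 3 say that $\|\kappa V_{L,1}\|$ and $\|\dot U_1\|$ are $\Theta(1)$. By Eq. 13, $\kappa=\Theta(1)$, so $d=1/2$.

Lemma 2 now gives $\|\kappa V_{L,k}\|\asymp\lambda_k$. Desideratum 2 therefore forces $\lambda_k=\Theta(1)$ for every $k$, which is the second line of Eq. 6.

**(iii) ⇒ (ii) ⇒ (i).** Under Eq. 6, Desideratum 1 holds, $d=1/2$, and every $\lambda_k$ equals $\eta_0$. Lemma 3(b) gives (ii), which contains (i). Parts (a) and (c) of Lemma 3 give the statement about $[0,T]$. ∎

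### A.4 Derivation of the depth scaling

Assume Eq. 6 and $L=O(N)$, and put $\tau=L^{-\alpha}$. At initialisation $A_1=G_1$, $A_L=G_L$, and each block is $A_\ell=I+\tau G_\ell$. The effective learning rates are $\lambda_1=\lambda_L=\eta_0$, and $\eta_0\tau^2$ for each block.

#### A.4.1 Desideratum 4 holds exactly when $\alpha\ge1/2$

Pass a nonzero vector, independent of the blocks, through $n\le L-2$ consecutive blocks. By rotational invariance, its squared norm is multiplied by $\xi_1\cdots\xi_n$, where the $\xi_i$ are independent copies of

$$\xi=1+\frac{2\tau}{\sqrt N}\zeta_1+\frac{\tau^2}{N}\|\zeta\|^2,\qquad\zeta\sim\mathcal N(0,I_N). \tag{18}$$

The same holds for the transposed blocks. We have

$$\mathbb E\xi=1+\tau^2,\qquad \nu:=\frac{\operatorname{Var}\xi}{(\mathbb E\xi)^2}=\frac{4\tau^2+2\tau^4}{N(1+\tau^2)^2}\le\frac{\min(2,4\tau^2)}N.$$

So $M_n=\xi_1\cdots\xi_n/(1+\tau^2)^n$ is a martingale of mean one, with $\mathbb EM_n^2=(1+\nu)^n\le e^{L\nu}$.

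- If $\alpha<1/2$, then $(1+\tau^2)^{L-2}\to\infty$. The Paley–Zygmund inequality gives $\Pr(M_{L-2}\ge\frac12)\ge\frac14e^{-2L/N}$, which stays away from zero. So Desideratum 4 fails.
- If $\alpha\ge1/2$, then $1\le(1+\tau^2)^n\le e$ and $L\nu\le4/N$. Doob's maximal inequality gives $\max_n|M_n-1|\to0$ in probability. The first and last layers behave as in §A.3.4. Applying this to the inputs gives Desideratum 4. Applying it forwards from $G_1r_*$ and backwards from $G_L^\top$ gives (I2).

#### A.4.2 The remaining initial conditions

Let $\alpha\ge1/2$, so that $\tau^2\le1/L\le1/2$.

**(I1).** From $\xi\le e^{\xi-1}$ and a Gaussian integral,

$$\mathbb E\,\xi^{N/2}\le\mathbb E\,e^{\sqrt N\tau\zeta_1+\tau^2\|\zeta\|^2/2}=(1-\tau^2)^{-N/2}\exp\Big(\frac{N\tau^2}{2(1-\tau^2)}\Big)\le e^{2N\tau^2}.$$

Hence $\mathbb E\|A_{j:k}v\|^N\le e^{2N}$ for a product of blocks and a fixed unit vector $v$. By (F2) and Markov's inequality,

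$$\Pr(\|A_{j:k}\|>200)\le(5e^2/100)^N\le2^{-N}.$$

A union bound over the at most $L^2$ products, together with (F1) for $G_1$ and $G_L$, gives (I1) with high probability.

**(I3).** Consider the entries of $f$ and of the rows $g_j^\top A_{k-1:j+1}^\top U_{k-1}$ for $1\le j<k\le L$. There are at most $PL^2$ of them. Each has the form $G_Lw$, where $w$ is independent of $G_L$ and is bounded under (I1). The Gaussian tail bound gives

$$\Pr\big(|G_Lw|>N^{-1/4}\|w\|\big)\le2e^{-\sqrt N/2}.$$

So with high probability all these entries are $\lesssim N^{-1/4}$ in absolute value. Since $n_k^\top U_{k-1}$ is $1/N$ times a sum of fewer than $L=O(N)$ such rows, (I3) follows after enlarging $K$.

#### A.4.3 Proof of Theorem 2

**(i) ⇒ (iii).** Desideratum 4 gives $\alpha\ge1/2$, so Lemma 2 applies. With $\ell=L-1$ and $S=\{2,\dots,L-1\}$, it shows that the blocks jointly contribute

$$\|V_{L-1,S}\|\asymp\eta_0(L-2)L^{-2\alpha}.$$

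Desideratum 5 therefore forces $\alpha=1/2$.

**(iii) ⇒ (ii) ⇒ (i).** If $\alpha=1/2$, then Desideratum 4 holds, $\lambda_1=\eta_0$ and $\sum_k\lambda_k\le3\eta_0$. The rates of the blocks sum to $\eta_0(L-2)/L$. Lemma 3(b) gives (ii), which contains (i). Parts (a) and (c) of Lemma 3 give the statement about $[0,T]$. ∎

### A.5 Proof of Corollaries 1 and 2

By Lemma 3(a), the products $A_{j:k}$ are bounded along either flow. So the PC quantities in Eq. 11 satisfy $s-1\lesssim L/N$ and $\|\delta_k\|\lesssim L/N$ along either flow. Lemma 1 then gives

$$0\le\mathcal L-\mathcal F^*\lesssim L/N,\qquad\|\nabla_{A_k}(\mathcal F^*-\mathcal L)\|_F\lesssim L/N.$$

We have $\nabla_{W^{(k)}}=\sigma_k\nabla_{A_k}$, and $\sigma_k^2/\lambda_k$ does not depend on $k$. Keeping only the first layer in the denominator and using Lemma 3(c),

$$\frac{\|\nabla_\theta(\mathcal F^*-\mathcal L)\|^2}{\|\nabla_\theta\mathcal L\|^2}\lesssim\frac{(L/N)^2\sum_k\lambda_k}{\lambda_1\|g_1\|^2\|r\|^2}\lesssim(L/N)^2.\qquad∎$$

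### A.6 Why the conventions are needed

**Nondegenerate data.** Suppose $r_*=0$ and Eq. 6 holds. Then $r(0)\to0$, and $\delta_1=0$. By Eq. 12, $\dot U_1(0)\to0$ under both algorithms, so Desideratum 3 fails.

**Contributions as well as sums.** By Lemma 3(c), the total velocities remain $\Theta(1)$ if some of $\lambda_2,\dots,\lambda_L$ tend to zero. Constraints on the sums alone would therefore admit $2a_\ell+c>1$ for $\ell\ge2$, and $\alpha>1/2$, under both algorithms.

**The condition $L=O(N)$.** Let $\alpha=1/2$, $N\to\infty$ and $L/N\to\infty$. The second case of §A.4.1 did not use $L=O(N)$, so all the $\|g_k\|$ are still $\Theta(1)$ at initialisation. Then $f=\kappa g_1^\top U_1$ and $r$ are bounded, while $s\gtrsim L/N$ for PC. Eq. 12 gives $\|\dot U_1(0)\|\lesssim N/L\to0$, so Desideratum 5 fails for PC.
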